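# Approximate Arbitrarily Strong Utility-Privacy Tradeoff Is Undecidable Under Batch Sanitization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents observe a Gaussian parameter linearly in white noise and sanitize their data locally, so that a fusion center can estimate a public parameter but not a private one. Performance is measured by Bayesian Cramér-Rao lower bounds. Whether perfect utility is compatible with maximal privacy is known to be decided by a matrix identity. We ask what happens when a fixed tolerance is allowed and each agent may sanitize arbitrarily many independent snapshots jointly. We show that no algorithm can distinguish systems that admit nearly perfect utility with nearly maximal privacy from systems in which every mechanism, linear or not, loses almost as much utility as it gains privacy. This holds for scalar observations and scalar public and private parameters, with the number of agents part of the input. For a single snapshot, the same distinction is NP-hard. With vector observations and parameters, the optimal batch tradeoff is uncomputable already for two agents, whereas for one agent it is a semidefinite program.

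## I. Introduction

Sensors usually measure many times. A sensor that must sanitize its readings can therefore store a batch of them and release combinations of the whole batch. This requires no communication with other sensors and no shared secret. When the snapshots are independent and identically distributed, one might expect it to offer nothing beyond time sharing.

In this paper, we examine this expectation in the multi-agent model of Wang, Song and Tay [1]. They say that *arbitrarily strong utility-privacy tradeoff* (ASUP) is achievable if privacy can approach its maximum with no loss of utility. When prior information is available, their Theorem 2 characterizes ASUP by one matrix identity per agent. For a batch, that identity is simply tensored with an identity matrix, so batching has no effect on exact ASUP. We ask whether batching helps to achieve ASUP *approximately*, and whether one can tell when it does.

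### A. Related Work

When ASUP fails, [1] optimizes the tradeoff one agent at a time. A sequential design for dynamical systems appears in [2]. Linear decentralized estimation under bandwidth constraints is NP-hard [3]. In network information theory, undecidability is known for linear network coding [4], general network coding [5], and the approximation of Gaussian network capacity [6]. These problems involve limited communication resources. Here every agent has an unlimited noiseless link to the fusion center. We know of no published hardness result for the tradeoff of [1].

Our source of undecidability is the theorem MIP\* = RE [7], in its form for projection games [8], [9]. The systems we construct are entirely classical. We use the duality between reconstruction coefficients and privacy witnesses that is familiar from span programs [10]. Our two-agent argument uses the encoding of game strategies as packings of projections in a conflict graph [11], for which gap versions appear in [12].

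### B. Our Contributions

All results assume a Gaussian prior and white measurement noise.

1. We reduce projection games to systems with scalar agents and scalar public and private parameters. A perfect strategy gives approximate ASUP. A small game value makes every mechanism essentially useless.
2. We deduce that, with an unbounded number of agents, distinguishing these extremes is undecidable for batches and NP-hard for one snapshot. The batch length needed has no computable bound.
3. We show that, for vector observations and parameters, computing the batch tradeoff to a prescribed accuracy is possible for one agent and impossible for two.

Section II gives the model and Section III the facts about games that we use. Section IV proves the main result, Section V treats one and two agents, and Section VI concludes. The lemmas are proved in the appendices.

*Notations:* The batch length is $n$. We write $\tau(X)=\operatorname{Tr}(X)/n$, also for block matrices with $n\times n$ blocks, and $\|X\|_2^2=\tau(X^\top X)$. The operator norm is $\|X\|$. Projections are real and orthogonal. In a batch, a scalar variable stands for the vector of its $n$ copies, and a model matrix $H$ stands for $H\otimes I_n$.

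## II. Problem Formulation

A *system* has a parameter $x\sim\mathcal N(0,P_0)$ with $P_0\succ0$, observations

$$y_i=H_ix+\nu_i,\qquad i=1,\dots,S,$$

with independent noises $\nu_i\sim\mathcal N(0,\sigma^2I)$, a public parameter $\mathbf u=Ux$, and a private parameter $\mathbf g=Gx$. All data are rational.

In a *mechanism of length $n$*, each agent passes its observations from $n$ independent snapshots through an arbitrary channel, using its own randomness, and sends the output $m_i$. The mechanism is *linear* if $m_i=C_iy_i+\xi_i$ with independent $\xi_i\sim\mathcal N(0,\Theta_i)$. The linear mechanisms of length one are those of [1].

The Cramér-Rao lower bound (CRLB) is $\widetilde P=J^{-1}$, where $J$ is $P_0^{-1}$ plus the Fisher information of the messages averaged over the prior. Put $e_u=\tau(U\widetilde PU^\top)$ and $e_g=\tau(G\widetilde PG^\top)$, and let $e_u^0,e_g^0$ be their values without sanitization. Following [1], the utility, privacy and maximum privacy are

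$$u=1-\frac{e_u}{e_u^0},\qquad p=\frac{e_g}{e_g^0}-1,\qquad \epsilon^{\max}=\frac{\tau(GP_0G^\top)}{e_g^0}-1 .$$

The design problem is to maximize $u$ subject to $p\ge\epsilon$.

**Definition 1.** A mechanism achieves *$\eta$-ASUP* if $u\ge-\eta$ and $p\ge\epsilon^{\max}-\eta$. It is *$\eta$-trivial* if $p\le-u+\eta$.

The following standard observation lets us restrict attention to linear mechanisms. For these, $\widetilde P$ is the posterior covariance of $x$.

**Proposition 1.** *Every mechanism has the same CRLB as a linear mechanism of the same length. The attainable information matrices are*

$$J=P_0^{-1}+\sigma^{-2}\sum_iH_i^\top W_iH_i,\qquad 0\preceq W_i\preceq I. \tag{1}$$

*Proof:* The score of $m_i$ is $\sigma^{-2}H_i^\top\mathbb E[\nu_i\mid m_i,x]$, and the messages are independent given $x$. This gives (1) with $W_i=\sigma^{-2}\operatorname{Cov}(\mathbb E[\nu_i\mid m_i,x])\preceq I$. Conversely, take $C_i=W_i^{1/2}$ and $\Theta_i=\sigma^2(I-W_i)$. ∎

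**Example 1.** Let $y_i=\mathbf u+g_i+\nu_i$ for $i=1,2,3$ and $\mathbf g=(g_1,g_2,g_3)$. The variables are independent, $\mathbf u$ has variance $1$, and the others have variance $1/2$. Suppose agent $i$ sends $E_iy_i$, where the $E_i$ are projections with sum $kI$. Then

$$e_u=\frac1{1+k},\qquad e_g=\frac32-\frac{k^2}{4(1+k)}.$$

For the second formula, note that the messages explain a total variance of $k$ per snapshot in the white vector $(\mathbf u,(g_i+\nu_i)_i)$, of which $k/(1+k)$ belongs to $\mathbf u$.

For $n=1$, each $W_i$ enters (1) as a rank-one update, so a linear function of $\widetilde P$ is maximized with all $W_i\in\{0,1\}$. Checking $k=0,1,2,3$ gives $e_g-\frac54e_u\le\frac34$, and time sharing preserves this bound. For $n=2$, projections onto three lines at mutual angles of $60^\circ$ give $k=3/2$ and $e_g-\frac54e_u=\frac{31}{40}$. Thus batching can beat time sharing.

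## III. Projection Games

A *projection game* consists of:

- disjoint finite question sets $\mathcal Q_1,\mathcal Q_2$, with union $\mathcal Q$, and a finite answer set for each question;
- a rational distribution $\mu$ on $\mathcal Q_1\times\mathcal Q_2$;
- for each $(q,r)$ in the support of $\mu$, a partial map $\pi_{qr}$ from answers of $q$ to answers of $r$.

We may assume that all marginals $\mu_q$ are positive. Note that $\sum_{q\in\mathcal Q}\mu_q=2$. By adding answers that always lose, we may also assume that every question has at least two answers.

A *label* is a question-answer pair $v=(q,a)$, and we put $\mu_v=\mu_q$. The set $\mathcal E$ of *conflicts* consists of the ordered pairs

- $((q,a),(q,a'))$ with $q\in\mathcal Q$ and $a\ne a'$;
- $((q,a),(r,b))$ with $\mu(q,r)>0$ and $\pi_{qr}(a)$ undefined or different from $b$.

A *perfect strategy of dimension $n$* is a family of $n\times n$ projections $E_v$ such that $\sum_aE_{qa}=I$ for all $q$ and $E_vE_w=0$ for all $(v,w)\in\mathcal E$. We also define

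$$\omega_n=\max\ \mathbb E_{(q,r)\sim\mu}\sum_{\pi_{qr}(a)=b}\tau(E_{qa}E_{rb}),$$

where the maximum is over $n\times n$ matrices $E_v\succeq0$ with $\sum_aE_{qa}\preceq I$ for all $q$. Thus $\omega_1$ is the classical value of the game.

We use the following known results. Fix a rational $s>0$.

- **(F1)** There is a computable map from Turing machines to projection games with the following property. If the machine halts, the game has a perfect strategy of some finite dimension. Otherwise, $\omega_n<s$ for all $n$.
- **(F2)** It is NP-hard to distinguish projection games having a perfect strategy of dimension one from those with $\omega_1<s$ [13], [14].
- **(F3)** A sufficiently long parallel repetition of the magic square game has a perfect strategy and satisfies $\omega_1<s$ [14], [15].

Fact (F1) is the label-cover form of MIP\* = RE; see [9, Sec. 1.3.2]. In detail, the games of [7] either have entangled value at most $1/2$, or have a perfect synchronous strategy whose measurements commute on questions asked together. Oracularization [7] turns them into projection games, keeping the perfect strategy and a constant gap. Parallel repetition [8, Theorem 1] then brings the smaller value below $s$. Finally, $\omega_n$ is at most the entangled value, and complex projections become real when the dimension is doubled.

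## IV. Undecidability of Approximate ASUP

In this section, we build a system from a game. The estimator of the public parameter will supply matrices $A_v$, and the estimation error of the private parameter will supply matrices $Z_w$. Because an estimation error is orthogonal to each message separately, every conflict will force $A_vZ_w$ to be nearly zero.

### A. Construction

Fix a rational $\eta\in(0,1/2]$ and put $\kappa=\eta/4$ and $\delta=\eta^3/112$. Let $\Gamma$ be the least integer that is at least $|\mathcal E|$ and at least every $1/(\delta\mu_q)$. The numbers of labels and of questions are then at most $\Gamma$. Put $\sigma^2=\delta/\Gamma$ and $\Lambda=\Gamma^{c_0}$, where $c_0\ge2$ is an absolute integer constant chosen in Appendix B.

The parameter $x$ consists of three independent centered Gaussian blocks.

*Private block.* The vector $(g_0,(s_w)_w)$, with one $s_w$ per label, lies in the subspace where $\sum_as_{qa}=g_0$ for every $q$. On that subspace its density is proportional to

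$$\exp\Big(-\tfrac12\big(g_0^2+\delta\textstyle\sum_w\mu_ws_w^2\big)\Big). \tag{2}$$

As coordinates we use $g_0$ and all but one $s_{qa}$ for each $q$. From (2), $\operatorname{Var}g_0\le1$.

*Public block.* This consists of independent variables $u_0$, $\zeta_e$ ($e\in\mathcal E$) and $\zeta_q$ ($q\in\mathcal Q$) of variance one, and $\zeta_v$ of variance $\delta\mu_v$ for each label $v$.

Fix a question $q_0$, and for each label $v$ fix a conflict $e(v)$ whose first entry is $v$. Given coefficients $(\alpha_e)_{e\in\mathcal E}$, write $\alpha_v=\alpha_{e(v)}$ and $\alpha_q=\sum_a\alpha_{qa}$. Define variables $t_e$ by the identity

$$\sum_e\alpha_et_e=\alpha_{q_0}u_0+\sum_v\alpha_v\zeta_v+\Lambda\!\!\sum_{e=(v,w)}\!\!(\alpha_e-\alpha_v)\zeta_e+\Lambda\sum_q(\alpha_q-\alpha_{q_0})\zeta_q . \tag{3}$$

The right side is linear in $(\alpha_e)$, so this determines the $t_e$. In a batch, (3) also holds with $n\times n$ matrix coefficients.

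*Auxiliary block.* This consists of independent variables $k_e$ ($e\in\mathcal E$) of variance one, and $u_1,g_1$ of variance $\kappa$.

Each conflict $e=(v,w)$ has two agents, who observe the scalars

$$y_{e\pm}=t_e\pm(\Lambda k_e+\Lambda^2s_w)+\nu_{e\pm}. \tag{4}$$

The public and private parameters are $\mathbf u=u_0+u_1$ and $\mathbf g=g_0+g_1$. The system is rational and is computable in polynomial time from the game.

### B. From Mechanisms to Strategies

Call a scalar or matrix *negligible* if its operator norm is at most $\Gamma^c/\Lambda$ for an absolute constant $c$. In particular, $c$ does not depend on $c_0$, $\eta$, the game, the batch length or the mechanism. We write $X\approx Y$ if $X-Y$ is negligible. Negligibility is preserved by sums of $\Gamma^{O(1)}$ terms and by factors of norm $\Gamma^{O(1)}$.

For a linear mechanism with messages $m$, define

$$\hat u=\mathbb E[u_0\mid m],\quad \tilde g=g_0-\mathbb E[g_0\mid m],\quad F=\operatorname{Cov}\hat u,\quad D=\operatorname{Cov}\tilde g .$$

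Then $0\preceq F,D\preceq I$. We need two lemmas.

**Lemma 1.** *For every linear mechanism of length $n$, there are $n\times n$ matrices $A_v,Z_v$ such that*

$$\sum_v\mu_vA_vA_v^\top\preceq I/\delta,\qquad \sum_v\mu_vZ_v^\top Z_v\preceq I/\delta, \tag{5}$$

$$\sum_aA_{qa}\approx F,\qquad \sum_aZ_{qa}=D\qquad(q\in\mathcal Q), \tag{6}$$

$$A_vZ_w\approx0\qquad((v,w)\in\mathcal E). \tag{7}$$

*Proof:* See Appendix A. ∎

These matrices need not be symmetric or positive, and $F,D$ may be far from $I$. The next lemma nevertheless rounds them to a strategy whose value does not depend on the size of the game.

**Lemma 2.** *If (5)–(7) hold and $\tau(FD)\ge\delta$, then $\omega_n\ge2^{-16}\delta^{12}$.*

*Proof:* See Appendix B. ∎

### C. Main Result

**Theorem 1.** *The system (4) has $\epsilon^{\max}\ge2/\eta$, and the following hold for every $n$.*

1. *If the game has a perfect strategy of dimension $n$, then a linear mechanism of length $n$ with no added noise achieves $\eta$-ASUP.*
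2. *If $\omega_n<2^{-16}\delta^{12}$, then every mechanism of length $n$ is $\eta$-trivial.*

*Proof:* By Proposition 1 it suffices to consider linear mechanisms. Since $u_1,g_1$ are unobserved,

$$e_u=\kappa+1-\tau(F),\qquad e_g=\kappa+\tau(D).$$

Let $E_v$ be any projections with $\sum_aE_{qa}=I$ for all $q$. Let both agents of $e=(v,w)$ send $E_vy_{e\pm}$. By (3), half the sum of all messages equals

$$u_0+\sum_vE_v\zeta_v+\tfrac12\sum_{e=(v,w)}E_v(\nu_{e+}+\nu_{e-}).$$

The error covariance is at most $(2\delta+|\mathcal E|\sigma^2/2)I$, so $e_u\le\kappa+3\delta$.

Now suppose that the $E_v$ form a perfect strategy. For $h\in\mathbb R^n$, let $\theta$ be the parameter direction that shifts $g_0$ by $h$, shifts each $s_w$ by $E_wh$, and fixes the other blocks. This shift changes no message, because $E_vE_w=0$ on conflicts. Only the prior (2) therefore contributes to $\theta^\top J\theta$, which equals $(1+2\delta)|h|^2$. The Cauchy-Schwarz inequality gives $|h|^4\le(h^\top Dh)(\theta^\top J\theta)$. Hence $D\succeq(1-2\delta)I$.

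We next record bounds that hold for every game. Choose one answer per question, which gives scalar projections $E_v$. The first argument shows $e_u^0\le\kappa+3\delta$. The second, applied with all agents silent, shows $\operatorname{Var}g_0\ge1-2\delta$.

Moreover, every label $w$ is the second entry of some conflict $e$, and $(y_{e+}-y_{e-})/(2\Lambda^2)$ estimates $s_w$ with error variance at most $2/\Lambda^2$. Summing over the answers of $q_0$ estimates $g_0$ with error variance at most $2\Gamma/\Lambda^2\le\delta$. Thus

$$\kappa\le e_u^0\le\kappa+3\delta,\qquad \kappa\le e_g^0\le\kappa+\delta,\qquad \epsilon^{\max}\ge\frac{1-3\delta}{\kappa+\delta}\ge\frac2\eta .$$

For a perfect strategy we obtain $u\ge-3\delta/\kappa\ge-\eta$ and $\epsilon^{\max}-p\le2\delta/\kappa\le\eta$. This proves the first claim.

For the second claim, Lemmas 1 and 2 give $\tau(FD)<\delta$. Since $\tau((I-F)(I-D))\ge0$,

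$$e_g-e_u=\tau(F)+\tau(D)-1\le\tau(FD)<\delta .$$

Using $e_u\le2$, we conclude that

$$p+u=\frac{e_g}{e_g^0}-\frac{e_u}{e_u^0}\le\frac{e_u+\delta}{\kappa}-\frac{e_u}{\kappa+3\delta}\le\frac{7\delta}{\kappa^2}=\eta. \qquad ∎$$

**Corollary 1.** *Fix a rational $\eta\in(0,1/2]$. Consider systems with any number of agents, scalar observations, scalar $\mathbf u$ and $\mathbf g$, and $\epsilon^{\max}\ge2/\eta$.*

1. *No algorithm distinguishes systems in which some mechanism achieves $\eta$-ASUP from systems in which all mechanisms of all lengths are $\eta$-trivial.*
2. *For mechanisms of length one, the same distinction is NP-hard.*
3. *No computable function of the system bounds the least length achieving $\eta$-ASUP, when such a length exists.*
4. *For every $n_0$, there is a system in which all mechanisms of length at most $n_0$ are $\eta$-trivial, while a longer one achieves $\eta$-ASUP.*

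*Proof:* A mechanism achieving $\eta$-ASUP has $p+u\ge2/\eta-2\eta>\eta$, so it is not $\eta$-trivial. Claims 1 and 2 follow from Theorem 1 with (F1) and (F2).

For fixed $n$, achievability of $\eta$-ASUP is a first-order statement over the reals in the matrices $W_i$ of (1). It is therefore decidable by Tarski's theorem, and a computable bound on $n$ would contradict claim 1.

For claim 4, positive semidefinite matrices satisfy $\tau(EE')\le n\,\tau(E)\tau(E')$. Hence $\omega_n\le n\omega_1$, and we apply (F3) with $s=2^{-16}\delta^{12}/n_0$. ∎

At the privacy threshold $\epsilon=1/\eta$, the optimal utility in claim 2 is either at least $-\eta$ or at most $\eta-1/\eta$. Unless P = NP, no polynomial-time method can therefore approximate the optimal utility loss of [1] within any constant factor.

## V. Systems with One or Two Agents

The number of agents in Section IV grows with the game. We now fix it and allow vector observations and parameters. Define

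$$\Delta=\sup\,(p+u),$$

where the supremum is over mechanisms of all lengths. The optimal utility is monotone in $\epsilon$. An algorithm approximating the tradeoff curve would therefore approximate $\Delta$, by evaluating the curve on a grid.

Given a game, number its labels $1,\dots,V$. Let $B$ be the adjacency matrix of the undirected conflict graph, and put

$$\Omega=\operatorname{diag}(1,\dots,V),\quad L=\operatorname{diag}(1-2\deg v),\quad \lambda=200V^4,\quad \gamma=\frac1{100V},$$

$$B_\pm=B\pm\lambda\Omega,\qquad \Xi_2=B^2-\lambda^2\Omega^2,\qquad \Xi_1=\Xi_2+L.$$

For $Vn\times Vn$ matrices $0\preceq W_1,W_2\preceq I$, let

$$f(W_1,W_2)=\tau(\Xi_1W_1)+\tau(\Xi_2W_2)-2\tau(B_-W_1B_+W_2).$$

**Lemma 3.** *If the game has a perfect strategy of dimension $n$, then $\max f\ge|\mathcal Q|$. If $\omega_n<1/8$, then $\max f\le|\mathcal Q|-\gamma/2$.*

*Proof:* See Appendix C. ∎

**Theorem 2.** *For one agent, batching does not enlarge the set of attainable pairs $(u,p)$, and the optimal tradeoff is a semidefinite program. For two agents with vector observations and parameters, no algorithm takes a system and a rational accuracy and returns $\Delta$ to that accuracy.*

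*Proof:* If $y_i$ is white, we may whiten a linear message so that $C_iC_i^\top+\Theta_i=I$. In this proof we write $W_i=C_i^\top C_i$, which ranges over all matrices with $0\preceq W_i\preceq I$.

For one agent, whiten $y_1$ and let $K=\operatorname{Cov}(x,y_1)$. Then $\widetilde P=P_0-KW_1K^\top$. Both $e_u$ and $e_g$ are affine in $W_1$, and depend on it only through the average of its $n$ per-snapshot diagonal blocks. That average is feasible for length one, which proves the first claim.

For two agents, take a game from (F1) with $s=1/8$. For a small rational $\rho>0$, put

$$\widehat B=\begin{bmatrix}0&B_+\\B_+&0\end{bmatrix},\qquad \Xi=\begin{bmatrix}\rho\Xi_1&B_-\\B_-&\rho\Xi_2\end{bmatrix},\qquad P_0=\tfrac12I+\rho\widehat B.$$

Let $y=x+\nu$ with $\sigma^2=1/2$. The agents hold the first and last $V$ coordinates, so each $y_i$ is white. With $z=P_0^{-1}x$, set $\mathbf u=\frac12(I+\Xi)z$ and $\mathbf g=\frac12(I-\Xi)z$. If necessary, append to one of them an independent unobserved coordinate of rational variance, so that $e_u^0=e_g^0=:e^0$.

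Write $C=\operatorname{diag}(C_1,C_2)$ and $W=C^\top C$. Since $\operatorname{Cov}(z,y)=I$,

$$\operatorname{Cov}\mathbb E[z\mid m]=C^\top(I+\rho C\widehat BC^\top)^{-1}C=W-\rho W\widehat BW+X,$$

where $\|X\|\le2\rho^2\|B_+\|^2$ provided that $\rho\|B_+\|<1/2$. For a computable rational constant $b$ independent of $n$, it follows that

$$e^0(p+u)=e_g-e_u=b+\tau\big(\Xi\operatorname{Cov}\mathbb E[z\mid m]\big)=b+\rho f(W_1,W_2)+\tau(\Xi X).$$

We have $|\tau(\Xi X)|\le4V\rho^2\|\Xi\|\|B_+\|^2$, so we can compute a $\rho$ that makes this at most $\rho\gamma/8$ for all $n$. By Lemma 3, $e^0\Delta\ge b+\rho(|\mathcal Q|-\gamma/8)$ if the machine halts. Otherwise $e^0\Delta\le b+\rho(|\mathcal Q|-3\gamma/8)$. Approximating $\Delta$ would thus decide the halting problem. ∎

## VI. Conclusion

With prior information, exact ASUP is a linear-algebraic property that batching does not affect. We showed that approximate ASUP can appear only at long batch lengths, and that it cannot be distinguished algorithmically from the absence of any useful tradeoff.

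The systems of Theorem 1 have many agents and a large dynamic range. Those of Theorem 2 have two agents, but their gap depends on the instance. We do not know whether the gap of Theorem 1 is possible with a bounded number of agents. Our statements about nonlinear mechanisms concern the CRLB, which for such mechanisms can be smaller than the minimum mean square error.

## Appendix A: Proof of Lemma 1

Write $\hat u=\sum_iB_im_i$, and define

$$A_{e\pm}=B_{e\pm}C_{e\pm},\quad A_e=A_{e+}+A_{e-},\quad A_v=A_{e(v)},\quad A_q=\sum_aA_{qa}.$$

By (4),

$$\hat u=\sum_eA_et_e+\sum_{e=(v,w)}(A_{e+}-A_{e-})(\Lambda k_e+\Lambda^2s_w)+\sum_iB_i(C_i\nu_i+\xi_i).$$

Expand the first sum by (3). The coefficient of $u_0$ is $A_{q_0}$, so $A_{q_0}=\operatorname{Cov}(\hat u,u_0)=F$.

The variables $\zeta$, $k$ and $\xi$ are independent of each other and of the remaining terms, and $\operatorname{Cov}\hat u\preceq I$. The contribution of the $\zeta_v$ gives the first bound in (5), and hence $\|A_v\|\le\sqrt\Gamma$. The other contributions give $\operatorname{Cov}(B_i\xi_i)\preceq I$ and, for $e=(v,w)$ and $q\in\mathcal Q$,

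$$\|A_e-A_v\|,\ \ \|A_q-F\|,\ \ \|A_{e+}-A_{e-}\|\ \le\ 1/\Lambda .$$

This proves the first part of (6) and shows that $A_{e+}\approx A_v/2$.

Put $Z_w=\operatorname{Cov}(s_w,\tilde g)$. Then $\sum_aZ_{qa}=\operatorname{Cov}(g_0,\tilde g)=D$. By (2), the conditional expectation of $\tilde g$ given the private block has covariance

$$D^2+\delta\sum_w\mu_wZ_w^\top Z_w .$$

This is at most $\operatorname{Cov}\tilde g\preceq I$, which gives the second bound in (5).

Finally, $\tilde g$ is uncorrelated with $B_{e+}m_{e+}$. For $e=(v,w)$, this reads

$$0=\Lambda^2A_{e+}Z_w+A_{e+}\operatorname{Cov}(t_e+\Lambda k_e+\nu_{e+},\tilde g)+\operatorname{Cov}(B_{e+}\xi_{e+},\tilde g).$$

By (3), the variable $t_e+\Lambda k_e+\nu_{e+}$ has variance $O(\Gamma\Lambda^2)$. Since $\|\operatorname{Cov}(X,Y)\|^2\le\|\operatorname{Cov}X\|\,\|\operatorname{Cov}Y\|$, the second term has norm $O(\Gamma\Lambda)$ and the third has norm at most one. Dividing by $\Lambda^2$ gives $A_{e+}Z_w\approx0$. As $\|Z_w\|\le\sqrt\Gamma$, (7) follows. ∎

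## Appendix B: Proof of Lemma 2

By (5), all $A_v,Z_v$ have norm at most $\sqrt\Gamma$. Define

$$M_v=A_vZ_v,\qquad N_v=\tfrac12(M_v+M_v^\top),\qquad \Pi_v=\tfrac12(A_vA_v^\top+Z_v^\top Z_v),$$

and put $\Pi_q=\sum_a\Pi_{qa}$. Then

$$\Pi_v\pm N_v=\tfrac12(A_v\pm Z_v^\top)(A_v\pm Z_v^\top)^\top\succeq0,\qquad \sum_q\mu_q\tau(\Pi_q)\le1/\delta. \tag{8}$$

Below, $\mathbb E$ denotes expectation over $(q,r)\sim\mu$.

*Step 1: Consistency.* From (6) and the conflicts within one question,

$$M_v\approx A_vD,\qquad M_v\approx FZ_v,\qquad \sum_bM_{rb}\approx FD. \tag{9}$$

If $\pi_{qr}(a)=b$, then $M_{qa}\approx A_{qa}\sum_{b'}Z_{rb'}\approx A_{qa}Z_{rb}$. For every other $a$, we have $A_{qa}Z_{rb}\approx0$. Summing over $a$ gives $\sum_{a:\pi_{qr}(a)=b}M_{qa}\approx FZ_{rb}\approx M_{rb}$. Hence

$$\sum_{a:\pi_{qr}(a)=b}N_{qa}\approx N_{rb}. \tag{10}$$

Also, by (9),

$$N_v^2\preceq\tfrac12(M_vM_v^\top+M_v^\top M_v)\approx\tfrac12(A_vD^2A_v^\top+Z_v^\top F^2Z_v)\preceq\Pi_v. \tag{11}$$

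*Step 2: The strategy.* Put $K_1=2^{10}\delta^{-8}$ and $K_2=2\delta^{-2}$. For $q\in\mathcal Q_j$, let $R_q$ be the spectral projection of $\Pi_q$ for the interval $[0,K_j]$. The matrices $E_{qa}=R_q\Pi_{qa}R_q/K_j$ are admissible in the definition of $\omega_n$. By (8) and Markov's inequality,

$$\mathbb E\,\tau(I-R_q)\le\frac1{\delta K_1},\qquad \mathbb E\,\tau(I-R_r)\le\frac\delta2. \tag{12}$$

If $\Pi\succeq\pm N$ and $\Pi'\succeq\pm N'$, then

$$2\tau(\Pi\Pi')-2\tau(NN')=\tau((\Pi+N)(\Pi'-N'))+\tau((\Pi-N)(\Pi'+N'))\ge0.$$

Write $N'_{rb}=R_rN_{rb}R_r$. This inequality and (10) give

$$K_1K_2\,\omega_n\ \ge\ \mathbb E\!\!\sum_{\pi_{qr}(a)=b}\!\!\tau(R_qN_{qa}R_qN'_{rb})\ \approx\ \mathbb E\sum_b\tau(N_{rb}R_qN'_{rb}R_q)=T_1-T_2,$$

where

$$T_1=\mathbb E\sum_b\|N'_{rb}\|_2^2,\qquad T_2=\mathbb E\sum_b\tau\big(N_{rb}(N'_{rb}-R_qN'_{rb}R_q)\big).$$

*Step 3: Lower bound on $T_1$.* For fixed $r$, the block matrix $[R_rA_{rb}Z_{rb'}R_r]_{b,b'}$ is a block column times a block row, so its rank is at most $n$. Its symmetric part $Y$ has rank at most $2n$, whence $\|Y\|_2^2\ge\tau(Y)^2/2$.

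By (7), $Y\approx\operatorname{diag}_b(N'_{rb})$. By (9), $\tau(Y)\approx\tau(R_rFD)$. Since $\|FD\|\le1$, (12) gives

$$\mathbb E\,\tau(R_rFD)\ge\tau(FD)-\delta/2\ge\delta/2 .$$

By Jensen's inequality, $T_1\ge\delta^2/8$ up to a negligible error.

*Step 4: Upper bound on $T_2$.* For a symmetric $N$ and a projection $R$, we have $\|N-RNR\|_2^2\le2\tau((I-R)N^2)$. Up to negligible errors, (8) and (11) give

$$\mathbb E\sum_b\|N_{rb}\|_2^2\le1/\delta,\qquad \sum_b(N'_{rb})^2\preceq R_r\Pi_rR_r\preceq K_2I.$$

The Cauchy-Schwarz inequality and (12) now give, up to a negligible error,

$$T_2^2\le\frac1\delta\cdot\frac{2K_2}{\delta K_1}=\frac{\delta^4}{256}.$$

Since $1/\delta\le\Gamma$, we have shown that $K_1K_2\,\omega_n\ge\delta^2/16-\Gamma^c/\Lambda$ for an absolute integer $c$ independent of $c_0$. Choose $c_0=c+3$. As $\Gamma\ge32$, the last term is at most $\delta^2/32$. Therefore $\omega_n\ge\delta^2/(32K_1K_2)=2^{-16}\delta^{12}$. ∎

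## Appendix C: Proof of Lemma 3

The function $f$ is affine in each argument, so its maximum is attained at a pair of projections. For projections, expansion gives $f=f_0(W_1,W_2)-\lambda^2\|Y\|_2^2$, where

$$f_0(W_1,W_2)=\tau(LW_1)+\|W_1B-BW_2\|_2^2,\qquad Y=W_1\Omega-\Omega W_2.$$

First consider $E=\operatorname{diag}(E_v)$ with $0\preceq E_v\preceq I$. The $(v,w)$ block of $EB-BE$ is $B_{vw}(E_v-E_w)$. Since $E_v^2\preceq E_v$,

$$f_0(E,E)\le\sum_v\tau(E_v)-2\sum_{v,w}B_{vw}\tau(E_vE_w),$$

with equality for projections. A perfect strategy thus gives $f(E,E)=|\mathcal Q|$, which is the first claim.

Put $S_q=\sum_aE_{qa}$. We have $\|I-S_q\|_2^2\le1-\tau(S_q)+\sum_{a\ne a'}\tau(E_{qa}E_{qa'})$, and therefore

$$|\mathcal Q|-f_0(E,E)\ge\sum_q\|I-S_q\|_2^2+\sum_{v,w}B_{vw}\tau(E_vE_w). \tag{13}$$

Suppose that the right side of (13) is less than $\gamma$. Let $R_q$ be the spectral projection of $S_q$ for $[0,2]$. Then $\tau(I-R_q)\le\gamma$, and the matrices $R_qE_{qa}R_q/2$ are admissible for $\omega_n$.

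For $(q,r)$ in the support of $\mu$, we have $\tau(S_qS_r)\ge1-2\sqrt\gamma-\gamma$, and the losing answer pairs contribute at most $\gamma$ to this trace. There are at most $V$ winning pairs. Inserting the projections changes each of their traces by at most $4\gamma$. Thus

$$4\omega_n\ge1-2\sqrt\gamma-2\gamma-4V\gamma>1/2 .$$

Consequently, $\omega_n<1/8$ implies $f_0(E,E)\le|\mathcal Q|-\gamma$ for every such $E$.

Now let $W_1,W_2$ be arbitrary projections. The $(v,w)$ blocks of $Y+Y^\top$ and $Y-Y^\top$ are, respectively,

$$(v+w)(W_1-W_2)_{vw}\qquad\text{and}\qquad(w-v)(W_1+W_2)_{vw}.$$

Let $E$ be the block diagonal part of $(W_1+W_2)/2$. These formulas show that $\|W_i-E\|_2\le2\|Y\|_2$ for $i=1,2$. Using $\|B\|\le V$, $\|L\|\le2V$ and $\|W_i\|_2,\|E\|_2\le\sqrt V$, we obtain

$$f(W_1,W_2)\le f_0(E,E)+20V^3\|Y\|_2-\lambda^2\|Y\|_2^2\le f_0(E,E)+\frac{100V^6}{\lambda^2}.$$

The last term is at most $\gamma/2$, which proves the second claim. ∎
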